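# Every Deterministic Support Vector Machine Suffers Distortion in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Gammerman, Vovk and Vapnik measure the confidence of a prediction by counting the support vectors of a wrongly labeled sample, and they warn that wrong labels may inflate this count. We prove that no deterministic machine avoids this on all samples. Consider any deterministic rule for choosing support vectors such that deleting other examples does not change the choice, and a new point is chosen under at least one of its two labels. For $n\ge4$ and $k<n^2$ there is a sample in $\mathbb R^n$, of size of order $n\sqrt{k+1}$ and linearly separable except for at most $k$ labels, in which *every* example is a support vector. Consequently a guarantee of $a+ck$ support vectors on all samples requires $ac\ge n^2/75$, and this order of the product is attained. In contrast, a randomized (computationally inefficient) machine has only $(1+\epsilon)k+O(\epsilon^{-4}(n+\ln l)\ln^2 l)$ support vectors in expectation on samples of size at most $l$. The exact deterministic order, between $n\sqrt k$ and $nk$, remains open.

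## 1 THE PROBLEM

An *example* is a pair $(x,y)$ consisting of an object $x\in\mathbb R^n$ and a label $y\in\{-1,1\}$. A *sample* is a finite set of examples with distinct objects. The *number of wrong labels* $k(S)$ of a sample $S$ is the least number of its examples that violate $y(w\cdot x+b)>0$, over all $w$ and $b$. If $k(S)=0$, the sample is *separable*.

Gammerman, Vovk and Vapnik [7] assess a prediction for a new object by adding that object to the training set with the opposite label. If it becomes a support vector of this "wrong picture", the *incertitude* of the prediction is the fraction of support vectors there. For a separable sample, $n+1$ support vectors are enough. But the wrong picture is mislabeled by design, on top of any noise in the training set. Section 8.2 of [7] raises the concern that the count may then rise sharply, and calls this the *distortion phenomenon*. Is distortion a defect of one quadratic program, or does it come with every use of support vectors?

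To pose this question we keep only two properties of support vectors. An *SV machine* is any function that assigns to each sample $S$ a subset $\mathrm{SV}(S)\subseteq S$ and satisfies the following conditions.

- **(D)** *Deletion.* If $\mathrm{SV}(S)\subseteq T\subseteq S$, then $\mathrm{SV}(T)=\mathrm{SV}(S)$.
- **(P)** *Two pictures.* If $x$ is not an object of $S$, then $(x,y)\in\mathrm{SV}(S\cup\{(x,y)\})$ for at least one $y\in\{-1,1\}$.

The machine of [7] qualifies, with any kernel and any penalty constant, if all examples of a one-class sample count as support vectors. Indeed, (D) holds because inactive constraints can be dropped, and (P) is Lemma 2 of [7]. Our definition does not require convexity, efficient computation or a linear decision rule.

**Remark 1** Condition (D) is the preference property of Campi and Garatti [5]. It is a strong form of the stability of compression schemes studied in [4] and [9]. Steinwart [13] proved asymptotic lower bounds on the fraction of support vectors of the usual convex machines. Stable compression is now known to require size superlinear in the VC dimension for specially constructed classes, by arguments based on teaching dimensions [14, 15]. We know of no earlier bound exceeding the order $n+k$ for hyperplanes with wrong labels that applies to all SV machines.

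## 2 THE COST OF WRONG LABELS

We state the results here and prove them in Sections 3–6. The size of a set $A$ is written $\#A$.

**Theorem 1** *Let $n\ge4$ and $0\le k<n^2$. For every SV machine in $\mathbb R^n$ there is a sample $S$ such that*

$$k(S)\le k,\qquad \mathrm{SV}(S)=S,\qquad \tfrac17\,n\sqrt{k+1}\le\#S\le2n\sqrt{k+1}.$$

Take $k=n$, for instance. A hyperplane then classifies all but a fraction $O(n^{-1/2})$ of $S$ correctly. Yet when $S$ is the wrong picture, the incertitude is 1 and the prediction carries no confidence at all.

**Corollary 1** *Let $n\ge4$ and $a,c\ge0$. If an SV machine satisfies $\#\mathrm{SV}(S)\le a+c\,k(S)$ for all samples $S$, then $ac\ge n^2/75$.*

So a guarantee with an additive term of the usual order $n$ must allow order $n$ further support vectors for each wrong label. The next theorem shows that the order of $ac$ is exact. Call a machine *linear* if there is a hyperplane, depending only on $\mathrm{SV}(S)$, that strictly separates $S\setminus\mathrm{SV}(S)$.

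**Theorem 2** *There is a linear SV machine with*

$$\#\mathrm{SV}(S)\le n+1+(n+2)\,k(S)$$

*for all $S$. Conversely, for every linear SV machine and every $k\ge0$, some sample with $k(S)\le k$ has at least $(n+2)(k+1)/3$ support vectors.*

A *randomized SV machine* first attaches an independent random mark to each object, with the same mark in both pictures. It then acts on the marked sample as an SV machine. Marked examples are i.i.d. whenever the original ones are, so the validity argument of [7] still applies.

**Theorem 3** *There is an absolute constant $C$ with the following property. For all $n\ge1$, $l\ge2$ and $\epsilon\in(0,1]$ there is a randomized SV machine such that every sample with $\#S\le l$ satisfies*

$$\mathbf E\,\#\mathrm{SV}(S)\le(1+\epsilon)\,k(S)+C\epsilon^{-4}(n+\ln l)\ln^2l.$$

On the samples of Theorem 1 with $k=n$, randomization therefore lowers the fraction of support vectors from 1 to $O(n^{-1/2}\ln^2n)$ in expectation.

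**Remark 2** The coefficient of $k(S)$ can never be less than 1, even with randomization. Fix $l$ objects and average over their $2^l$ labelings. By (P), the mean number of support vectors is at least $l/2$, while every labeling has at most $l/2$ wrong labels.

**Remark 3** Theorem 1 is false without (D). Put $p=n+k+1$. By Sauer's lemma, the number of labelings of $5p$ objects with at most $k$ wrong labels is at most $\sum_{i\le p}\binom{10p}{i}\le(10e)^p<2^{5p}$. Such labelings thus have VC dimension less than $5p$. The one-inclusion predictor [10] makes fewer than $5p$ leave-one-out errors on each of them, and these errors satisfy (P).

## 3 BASES

Our lower bounds use a large sample that has many wrong labels, although each of its small subsets has few. The next lemma shows that a machine that is economical on the small subsets must cope with the whole sample.

**Lemma 1** *Let $W$ be a sample and $m\ge1$ an integer. Suppose (D) holds and $\#\mathrm{SV}(T)\le m$ for all $T\subseteq W$ with $\#T\le3m$. Then there is $B\subseteq W$ with $\#B\le m$ such that*

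$$\mathrm{SV}(B\cup T)=B\quad\text{for all }T\subseteq W\text{ with }\#T\le m.\tag{1}$$

**Proof** Call $B\subseteq V$ a *base* of $V\subseteq W$ if $\#B\le m$ and (1) holds with $V$ in place of $W$. We show by induction on $\#V$ that every $V$ has a base. If $\#V\le3m$, then $\mathrm{SV}(V)$ is a base by (D).

Let $\#V>3m$, and for each $z\in V$ let $B_z$ be a base of $V\setminus\{z\}$. These sets have at most $m\,\#V$ elements in total, so some $z_0$ belongs to at most $m$ of them. The set

$$Z=\{z\in V: z\notin B_{z_0},\ z_0\notin B_z\}$$

therefore has at least $\#V-2m>m$ elements. For $z\in Z$ we have $B_z\subseteq V\setminus\{z_0\}$ and $B_{z_0}\subseteq V\setminus\{z\}$, whence

$$B_{z_0}=\mathrm{SV}(B_{z_0}\cup B_z)=B_z.$$

Any $T\subseteq V$ with $\#T\le m$ misses some $z\in Z$. Then $\mathrm{SV}(B_{z_0}\cup T)=\mathrm{SV}(B_z\cup T)=B_z=B_{z_0}$. So $B_{z_0}$ is a base of $V$. □

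Comparing two bases through their union is a familiar device in the theory of violator spaces [8] and in teaching lower bounds for stable compression [15].

## 4 THE LOWER BOUND

Put $N=\lfloor n/2\rfloor\ge2$. Theorem 1 and Corollary 1 will follow from the next statement.

**Proposition 1** *Let $0\le g<N$ be an integer. Every SV machine has a sample $S$ with*

$$k(S)\le3g(g+1),\qquad\mathrm{SV}(S)=S,\qquad N(g+1)\le\#S<3N(g+1).$$

Set $m=N(g+1)-1\ge1$. If some sample with at most $3m$ examples and at most $3g(g+1)$ wrong labels has more than $m$ support vectors, then by (D) these support vectors form the required $S$. We assume that there is no such sample and derive a contradiction.

The data will consist of $N$ groups, each with its own thresholds for $N$ attributes. We shall see that the machine needs one support vector to locate each threshold, and that $g$ thresholds do not suffice to classify a group.

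### 4.1 THE DATA

Put

$$Q=N!,\qquad d=2QN+1,\qquad L=Nd.$$

A *formal object* is a pair $(i,v)$, where $i\in\{1,\dots,N\}$ is its *group* and $v\in\{-2L,\dots,2L\}^N$. Its *entries* are the triples $(i,j,v_j)$, $j=1,\dots,N$; we call $j$ the *column* of the entry. Let $E$ be the set of all possible entries, ordered lexicographically. Formal examples and formal samples are defined as in Section 1.

Let $W$ consist of all formal examples $((i,v),y)$ such that

$$\sum_{j=1}^N\bigl(2L-|v_j|\bigr)\le L\tag{2}$$

and one of the following holds:

- $y=1$ and all $v_j$ are positive;
- $y=-1$ and at most $g$ of the $v_j$ are positive.

Since $g<N$, no object receives both labels, so $W$ is a formal sample. By (2), $|v_j|\ge L$ throughout $W$. Each example of $W$ is misclassified by at most $g$ of the $N$ rules "predict the sign of $v_j$". Hence on any $T\subseteq W$ with $\#T\le3m$, one of these rules makes at most $3mg/N\le3g(g+1)$ errors.

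A strictly increasing map $\varphi:E\to\mathbb N$ turns formal objects into distinct points of $\mathbb R^{2N}$:

$$(i,v)\mapsto\bigl(\varphi(i,1,v_1),\dots,\varphi(i,N,v_N),\,e_i\bigr),\tag{3}$$

where $e_i$ is the $i$th unit vector of $\mathbb R^N$. We append a zero coordinate if $n$ is odd. For the image $x$ of $(i,v)$, the linear function

$$x_j-\sum_{i'=1}^N\varphi(i',j,0)\,x_{N+i'}$$

has the same sign as $v_j$. So the image of any $T\subseteq W$ with $\#T\le3m$ has at most $3g(g+1)$ wrong labels, and by our assumption at most $m$ support vectors.

### 4.2 ORDER INVARIANCE

We choose $\varphi$ so that the machine responds only to the order of the entries. This use of Ramsey's theorem is standard; see [12] and, in learning theory, [1].

Pulling the machine back along (3) gives a map $\mathrm{SV}_\varphi$ on formal samples, which satisfies (D) and (P). There are only finitely many maps on formal samples, and $\varphi$ is determined by its image. Color each subset of $\mathbb N$ of size $\#E$ by the corresponding $\mathrm{SV}_\varphi$. Ramsey's theorem gives an infinite $H\subseteq\mathbb N$ such that $\mathrm{SV}_\varphi$ is the same map $\mathrm{SV}^*$ for all increasing $\varphi:E\to H$.

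**Lemma 2** *Let $T$ be a formal sample. Let $\psi$ be a strictly increasing map from its entries to $E$ that preserves groups and columns, and let $\psi$ act on examples entry by entry, keeping their labels. Then $\mathrm{SV}^*(\psi T)=\psi\,\mathrm{SV}^*(T)$.*

**Proof** List the entries of $T$ as $\alpha_1<\dots<\alpha_p$. Let both $\varphi(\alpha_q)$ and $\varphi'(\psi\alpha_q)$ be the element of $H$ of rank $q\,\#E$. The gaps are wide enough to extend $\varphi$ and $\varphi'$ to increasing maps $E\to H$. The image of $T$ under $\varphi$ coincides, example by example, with the image of $\psi T$ under $\varphi'$. Since $\mathrm{SV}_\varphi=\mathrm{SV}_{\varphi'}=\mathrm{SV}^*$, the claim follows. □

### 4.3 WHERE THE SUPPORT VECTORS LIE

Apply Lemma 1 to $\mathrm{SV}^*$ and $W$, obtaining a set $B$. Since $\#B<N(g+1)$, some group $i$ contains only $r\le g$ examples of $B$. Fix this group.

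For each column $j$, list in increasing order the numbers $-2L$, $2L$ and the values $v_j$ of these $r$ examples. Cut the list wherever two consecutive numbers differ by more than $2Q$, and call the pieces *clusters*. Each cluster has diameter at most $2Q(r+1)<d$. A cluster is *inner* if it contains neither $-2L$ nor $2L$.

**Lemma 3** *All the columns together have at most $r$ inner clusters.*

**Proof** Suppose there are more. Choose $r+1$ inner clusters, give each an unknown shift $\delta_K$, and put $\delta_K=0$ for every other cluster $K$. For each of the $r$ examples impose the equation

$$\sum_{j=1}^N\operatorname{sign}(v_j)\,\delta_{K(j,v_j)}=0,\tag{4}$$

where $K(j,v_j)$ is the cluster of column $j$ containing $v_j$. These are $r$ homogeneous equations in $r+1$ unknowns, with coefficients in $\{-1,0,1\}$. By Cramer's rule they have a nonzero integer solution with all $|\delta_K|\le r!\le Q$.

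Obtain $B^+$ and $B^-$ from $B$ by replacing each value $v_j$ in group $i$ with $v_j+\delta_{K(j,v_j)}$ and $v_j-\delta_{K(j,v_j)}$, respectively. Leave the labels and the other groups unchanged.

Both sets lie in $W$. No sign changes, since $|v_j|\ge L>Q$. No value leaves $[-2L,2L]$, since values in inner clusters are more than $2Q$ away from $\pm2L$. Finally, (4) preserves the sum in (2). So (1) gives

$$\mathrm{SV}^*(B^-\cup B)=B,\qquad\mathrm{SV}^*(B\cup B^+)=B.\tag{5}$$

Within a column, the intervals $I_K=[\min K-Q,\ \max K+Q]$ are disjoint. Define $\psi$ on the entries of $B^-\cup B$ by adding $\delta_K$ to the values of group $i$ that lie in $I_K$ (in the column of $K$), and by fixing the entries of the other groups. The shifted values remain in $I_K$, so $\psi$ is strictly increasing. Also $\psi B^-=B$ and $\psi B=B^+$. Lemma 2 and the first equality in (5) give

$$\mathrm{SV}^*(B\cup B^+)=\psi B=B^+.$$

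By the second equality, $B^+=B$. But for an inner cluster with $\delta_K\ne0$, the values of $B$ in $I_K$ form the set $K$, and those of $B^+$ form the different set $K+\delta_K$. This is a contradiction. □

### 4.4 THE TWO PICTURES

**Proof of Proposition 1** Let $J$ be the set of columns that have an inner cluster. By Lemma 3, $\#J\le g<N$. Define $v^+$ and $v^-$ by

$$v_j^\pm=\begin{cases}2L,&j\in J,\\ \pm(2L-d),&j\notin J.\end{cases}$$

Both satisfy (2), because $Nd=L$. All coordinates of $v^+$ are positive, and at most $g$ coordinates of $v^-$ are. So $((i,v^+),1)$ and $((i,v^-),-1)$ belong to $W$, and (1) gives

$$\mathrm{SV}^*\bigl(B\cup\{((i,v^+),1)\}\bigr)=B,\qquad\mathrm{SV}^*\bigl(B\cup\{((i,v^-),-1)\}\bigr)=B.\tag{6}$$

In a column $j\notin J$, every value of $B$ in group $i$ has absolute value greater than $2L-d$. Hence neither new object occurs in $B$, and moving $v^-$ to $v^+$ while keeping $B$ fixed preserves the order of the entries. By Lemma 2, the second equality in (6) becomes

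$$\mathrm{SV}^*\bigl(B\cup\{((i,v^+),-1)\}\bigr)=B.$$

The object $(i,v^+)$ is thus a support vector in neither picture, contrary to (P). □

**Proof of Theorem 1** Apply Proposition 1 with the largest $g<N$ such that $3g(g+1)\le k$. Note that $N\ge2n/5$. If $g=N-1$, then $N(g+1)\ge4n^2/25\ge n\sqrt{k+1}/7$. Otherwise $k+1\le3(g+1)(g+2)\le6(g+1)^2$, and

$$N(g+1)\ge\frac{2n}{5}\sqrt{\frac{k+1}{6}}\ge\frac{n\sqrt{k+1}}{7}.$$

For the upper bound, $g+1\le\sqrt{k/3}+1\le\sqrt{4(k+1)/3}$, so $3N(g+1)\le2n\sqrt{k+1}$. □

**Proof of Corollary 1** Proposition 1 gives

$$a+3c\,g(g+1)\ge N(g+1),\qquad 0\le g<N.\tag{7}$$

In particular $a\ge N$. Take $g=\lceil2a/N\rceil-1$, so that $1\le g<2a/N$ and $a\le N(g+1)/2$. If $g<N$, then (7) yields $c\ge N/(6g)>N^2/(12a)$. If $g\ge N$, then $a>N^2/2$, while $c\ge1$ by Remark 2. In both cases $ac\ge N^2/12\ge n^2/75$. □

## 5 LINEAR MACHINES

The upper bound in Theorem 2 rests on repeatedly removing small inconsistent subsystems, a known approximation technique (cf. [2]). We only need to make the removals compatible with (D).

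**Proof of Theorem 2** Fix a linear order on examples. Say that a finite set $A$ precedes $A'$ if the largest element of their symmetric difference lies in $A'$. In this order a set precedes all its proper supersets.

As long as the current sample is not separable, remove its first non-separable subset. This subset is minimal, so it has at most $n+2$ elements by Kirchberger's theorem (a sample is separable if all its subsets of size at most $n+2$ are). The removed sets are disjoint, and each contains an error of the best hyperplane. So there are at most $k(S)$ of them.

On the separable remainder $V$, minimize $w\cdot w+b^2$ subject to $y(w\cdot x+b)\ge1$. The solution is unique. Let $A$ be the first subset of $V$ with the same solution. It is minimal, so $\#A\le n+1$ by the Kuhn–Tucker conditions and Carathéodory's theorem. Define $\mathrm{SV}(S)$ as the union of $A$ and the removed sets. It has the stated size.

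If $\mathrm{SV}(S)\subseteq T\subseteq S$, the same sets are removed from $T$. The remainder of $T$ lies between $A$ and $V$, so it gives the same $(w,b)$ and the same $A$. This proves (D) and linearity. If $(x,y)$ is not a support vector of $S\cup\{(x,y)\}$, then $y(w\cdot x+b)\ge1$ for the hyperplane computed from $S$. This cannot hold for both labels, which proves (P).

For the converse, suppose a linear machine has at most $m$ support vectors whenever $k(S)\le k$, where $3m<(n+2)(k+1)$. By (P), $m\ge1$. Label the vertices of a simplex in $\mathbb R^n$ with $1$ and its center with $-1$. Form $W$ by replacing each of these $n+2$ examples with a cloud of $m+1$ nearby examples bearing the same label. If the clouds are small enough, any $n+1$ of them are separable together, but no set meeting all $n+2$ clouds is separable.

A subset of $W$ of size at most $3m$ has at most $k$ examples in some cloud, and hence at most $k$ wrong labels. So Lemma 1 applies. By (1) with one-element sets $T$, the hyperplane attached to $B$ separates $W\setminus B$. This is impossible, since $W\setminus B$ meets every cloud. □

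## 6 RANDOMIZED IMPLEMENTATION

Lemma 3 confines a deterministic machine to extreme examples. Random marks let a machine choose typical examples without violating (D). We combine the agnostic boosting step of Kalai and Kanade [11] with sampling by the smallest exponential mark, as in Cohen [6].

We may assume $\epsilon\ge1/l$, since otherwise Theorem 3 holds with $\mathrm{SV}(S)=S$. Put

$$\eta=\frac{\epsilon}{12},\qquad\Lambda=\ln\frac{2l}{\eta^2},\qquad R=\left\lfloor\frac{2(1+\Lambda)\ln l}{\eta^2}\right\rfloor+1,\qquad s=\left\lceil\frac{C_0\,(n+2+\ln(Rl))}{\eta^2}\right\rceil.$$

Here $C_0$ is the absolute constant in the following uniform convergence theorem ([3], Chapter 4). For a countable class of classifiers $h$ of VC dimension at most $p$, with probability at least $1-\delta$, the averages of $yh(x)$ over at least $C_0(p+\ln(1/\delta))/\eta^2$ independent draws are all within $\eta$ of their expectations.

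The mark of an object $x$ is an array of independent standard exponential variables $\tau_{t,q}(x)$, $t\le R$, $q\le s$. Let $\omega(u)=\min(1,e^{-u})$ and $\operatorname{sign}0=1$. Ties are broken by a fixed order on examples. The machine starts with the function $F=0$ and performs the following steps in rounds $t=1,\dots,R$.

1. If $\operatorname{sign}F$ classifies all of $S$ correctly, stop. Otherwise record the first misclassified example.
2. For $q=1,\dots,s$, record the example that minimizes $\tau_{t,q}(x)/\omega(yF(x))$. Call these examples the *draws*.
3. The *candidates* are $-\operatorname{sign}F$ followed by a fixed list of all hyperplane classifiers with rational coefficients. Let $h$ be the first candidate for which the average of $yh(x)$ over the draws is at least $3\eta$. If there is none, stop.
4. Replace $F$ with $F+\eta h$, truncated to $[-\Lambda,\Lambda]$.

The support vectors are the recorded examples together with all examples misclassified by the final $\operatorname{sign}F$.

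**Proof of Theorem 3** If $\mathrm{SV}(S)\subseteq T\subseteq S$, induction on the rounds shows that the runs on $T$ and $S$ record the same examples, compute the same functions and stop together. This gives (D). A new example that is not a support vector is classified correctly by the final $\operatorname{sign}F$ computed without it. This gives (P).

Write $\Omega=\sum_{(x,y)\in S}\omega(yF(x))$. Given the earlier rounds, the draws are independent, and each equals $(x,y)$ with probability $\omega(yF(x))/\Omega$. The candidates have VC dimension at most $n+2$. So, outside an event of probability at most $1/l$, in every round the average in step 3 for every candidate $h$ is within $\eta$ of

$$\rho(h)=\frac1\Omega\sum_{(x,y)\in S}\omega(yF(x))\,y\,h(x).$$

We assume this and show that the final classifier makes at most $(1+\epsilon)k(S)$ errors. If the machine stops in step 1, it makes none.

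Suppose all $R$ rounds are completed. Let $\phi(u)=e^{-u}$ for $u\ge0$ and $\phi(u)=1-u$ for $u\le0$, and put $\Phi=\sum_{(x,y)\in S}\phi(yF(x))$. We have $\phi'=-\omega$ and $|\omega(u+\theta)-\omega(u)|\le2|\theta|\,\omega(u)$ for $|\theta|\le1$. Hence

$$\phi(u+\theta)\le\phi(u)-\theta\,\omega(u)+\theta^2\omega(u),\qquad|\theta|\le1.$$

The chosen candidate has $\rho(h)\ge2\eta$, so adding $\eta h$ lowers $\Phi$ by at least $\eta^2\Omega$. Truncation raises $\Phi$ by at most $le^{-\Lambda}=\eta^2/2$. Step 1 guarantees $\Omega\ge1$, and $|F|\le\Lambda$ guarantees $\Phi\le(1+\Lambda)\Omega$. Each round therefore multiplies $\Phi$ by at most $1-\eta^2/(2(1+\Lambda))$. Initially $\Phi\le l$, so after $R$ rounds $\Phi<1$ and no example is misclassified.

Suppose instead that the machine stops in step 3. Then $\rho(h)\le4\eta$ for all candidates. Let $h^*$ be a rational hyperplane classifier with at most $k=k(S)$ errors. From $\Omega-2k\le\Omega\rho(h^*)\le4\eta\Omega$ and $4\eta\le1/3$ we get $\Omega\le3k$. Let $f=\operatorname{sign}F$ make $M$ errors. Its errors have weight 1 and all weights are at most 1, so

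$$2(M-k)\le\sum_{(x,y)\in S}\omega(yF(x))\,y\,\bigl(h^*(x)-f(x)\bigr)=\Omega\bigl(\rho(h^*)+\rho(-f)\bigr)\le8\eta\Omega.$$

Thus $M\le k+12\eta k=(1+\epsilon)k$.

At most $(s+1)R$ examples are recorded, and the exceptional event adds at most 1 to the expectation. Since $\epsilon\ge1/l$, we have $R=O(\epsilon^{-2}\ln^2l)$ and $s=O(\epsilon^{-2}(n+\ln l))$, which gives the stated bound. □

## 7 DISCUSSION

### 7.1 THE REMAINING GAP

We have determined the order of the product $ac$ for all SV machines, and the order of the number of support vectors for linear machines. We have not determined the latter for general machines: for $1\le k<n^2$ it lies between $n\sqrt k$ and $nk$.

### 7.2 WEAKER FORMS OF STABILITY

The definition of stability in [9] requires only that the classifier be unchanged by deletions, and allows the selected examples to change. Lemma 1 uses the full strength of (D), and we do not claim Theorem 1 under the weaker definition. Condition (D) does follow whenever deletions preserve the machine's solution and that solution determines which examples are support vectors.

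### 7.3 THE I.I.D. MODEL

Theorem 1 is a worst-case statement. Its sample depends on the machine, and the coordinates supplied by Ramsey's theorem may be very large. It does not show that distortion occurs on typical i.i.d. samples.

Theorem 3 does apply to such samples. Let $\lambda$ be the infimum of the error probabilities of hyperplanes under a distribution whose objects are almost surely distinct. A picture of size $l$, right or wrong, has at most $\lambda l+1$ wrong labels in expectation. Fix $n$ and take $\epsilon=l^{-1/5}$. The expected fraction of support vectors in either picture is then at most $\lambda+o(1)$ as $l\to\infty$. The price is computational, since step 3 searches over all hyperplanes. How much distortion an efficient randomized machine must accept is a natural next question.
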